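# WAVELET SPARSITY OF COMPOSITIONS WITH TAME NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Dahmen, and DeVore proved that a composition $\mathcal F(D^{\alpha_1}u_1,\dots,D^{\alpha_n}u_n)$ inherits the wavelet sparsity of its arguments, up to a rate fixed by the number of derivatives of $\mathcal F$. We ask what happens when $\mathcal F$ has few derivatives but is given by a finite formula. Let $\mathcal F$ be semialgebraic or, more generally, tame (definable in a polynomially bounded o-minimal structure with real powers). Suppose that it has Hölder order $\theta>0$ and subcritical growth, and that $k:=\max|\alpha_i|\le t$. For wavelets of sufficiently high order in $d$ dimensions, we show that an $N$-term rate $s$ in $H^t$ for the arguments implies a tree approximation rate $r$ in the dual space for the composition whenever
$$rd\le t+\min\{\theta,1\}(sd+t-k),\qquad r(d-1)<\theta+t+1/2 .$$
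Neither right side can be increased, and without tameness no rate above $(\theta+t)/d$ can be guaranteed. The trees are produced by a local refinement rule. We also show that tame functions of several variables of order $\theta\ge1$ act on the bounded elements of $B^\sigma_b(L_q)$ for $d[1/q-1]_+<\sigma<\theta+1/q$. A Triebel–Lizorkin version for $\theta>1$ proves an inequality conjectured by Pineau and Taylor.

**Key words.** nonsmooth nonlinearities, tree approximation, semialgebraic functions, o-minimal structures, composition operators

**AMS subject classifications.** 41A46, 42C40, 47H30, 46E35, 14P10

## 1. Introduction.

An adaptive wavelet solver for a nonlinear PDE has to locate the significant coefficients of a composition, given those of its arguments; see [6]. Cohen, Dahmen, and DeVore [5] showed how to do this for subcritical nonlinearities acting from $H^t$ into its dual. Their prediction rests on a decay estimate for each individual coefficient. If $\mathcal F$ has $\theta$ derivatives, it shows at best that tree approximation rates $s<(\theta+t)/d$ are preserved. For general functions of that smoothness the limit cannot be raised.

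The nonsmooth nonlinearities met in practice are very special, however. Examples are the maximum of several arguments, the Euclidean norm, $|y|^{\theta-1}y$, the minmod limiter, the ordered eigenvalues of a symmetric matrix, and the projection onto a convex semialgebraic set. Each is described by a finite formula. This suggests the following question: *can the finiteness of the description of $\mathcal F$ take the place of its missing derivatives?* It is not enough to observe that the singularities of $\mathcal F$ lie on finitely many hypersurfaces. Their preimage under even a smooth map can be an arbitrary closed set, and functions with sparse expansions need not be bounded.

We give a quantitative answer. For *tame* $\mathcal F$ of Hölder order $\theta$, under the growth and wavelet assumptions of section 2, an input rate $s$ yields every output rate $r$ with
$$(1.1)\qquad rd\le t+\min\{\theta,1\}(sd+t-k),\qquad r(d-1)<\theta+t+\tfrac12 .$$
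Here $k$ is the highest order of the derivatives inside $\mathcal F$. The second bound is the one imposed by the single function $[x_1]_+^\theta$, so the geometry of $\mathcal F$ costs nothing further. The output has tree structure even if the input does not. For instance, let $d=2$, $t=1$, $k=0$. One derivative of $\mathcal F$ gives $r=s<1$ in [5], whereas every tame Lipschitz function allows $r\le s+1$, $r<5/2$. Both bounds in (1.1) are optimal, but we do not decide the case of equality in the second.

Compositions that are smoother than the outer function have a long history. The map $u\mapsto|u|$ is bounded on Besov spaces over $L_q$ for orders below $1+1/q$; see Bourdaud and Meyer [2], Oswald [12], and, for $q<1$, Triebel [18]. Kateb [10] treated $|u|^\theta$, and [3] surveys general functions of one variable. For complex-valued $u$, Pineau and Taylor [15] conjectured the estimate (5.4) below and proved a weaker variant. For radicals and roots of polynomials, optimal first-order estimates are due to Ghisi and Gobbino [9] and to Parusiński and Rainer [13]. For smooth $\mathcal F$, the gain $r>s$ allowed by (1.1) is implicit in Besov estimates such as those of [16]. Our contribution is to reach the order $\theta+1/q$ for all tame functions of several variables and all $0<q<\infty$. Small $q$ is the case that governs high approximation rates.

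Following Yomdin's strategy [20], we replace the arguments locally by polynomials and use uniform bounds from real geometry. The difficulty is that the polynomial changes with the scale, and each change may create new singularities. We introduce an *amplitude* which measures the singularities of $\mathcal F(P+v)$ for all shifts $v$ at once. It is stable under perturbation of $P$, and it contracts under subdivision as if it were carried by a hypersurface.

Section 2 fixes the setting. In section 3 we derive (1.1) from an averaged assumption on $\mathcal F$, construct the trees, and prove optimality. Section 4 verifies the assumption for tame functions. Section 5 draws the consequences for classical function spaces.

## 2. Setting of the problem.

**2.1. Wavelets and sparsity classes.** Let $\Omega\subset\mathbb R^d$ be a bounded domain and $H$ a closed subspace of $H^t(\Omega)$, $t>0$, with a Riesz basis $\{\psi_\lambda:\lambda\in\mathcal J\}$. The indices are arranged in levels $|\lambda|\ge0$, and each has a bounded number of children on the next level. The roots form level $0$, denoted by $\mathcal J_\phi$. We write $\mu\preceq\lambda$ if $\mu$ equals or descends from $\lambda$.

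Fix an integer $m>t$. Each $\psi_\lambda$ is assumed to extend to a $C^m$ function on $\mathbb R^d$, denoted in the same way, supported in a cube $S_\lambda$ of side $\sim2^{-|\lambda|}$. The cubes of one level have bounded overlap, and $S_\mu\subset S_\lambda$ for $\mu\preceq\lambda$. Moreover,
$$(2.1)\qquad \|D^\beta\psi_\lambda\|_{L_\infty}\lesssim2^{(d/2-t+|\beta|)|\lambda|}\quad(|\beta|\le m),\qquad \int_\Omega\pi\psi_\lambda=0\quad(\deg\pi<m,\ \lambda\notin\mathcal J_\phi).$$

Throughout, $1/\tau=s+1/2$ and $1/\rho=r+1/2$. We use three classes from [5].

- The class $\ell^w_\tau$ consists of the sequences with $\#\{\lambda:|u_\lambda|>\eta\}\lesssim\eta^{-\tau}$. Equivalently, the best $N$-term error in $\ell_2$ is $O(N^{-s})$.
- The class $\mathcal A^s$ is defined by the same error bound, with the $N$ indices required to form a tree.
- The class ${}_t\ell^w_\tau$ is defined by requiring the residuals $\tilde u_\lambda:=(\sum_{\mu\preceq\lambda}|u_\mu|^2)^{1/2}$ to lie in $\ell^w_\tau$.

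By [5, Propositions 2.1 and 2.2], ${}_t\ell^w_\tau\subset\mathcal A^s\subset\ell^w_\tau$. For a finite tree $\mathcal T\supset\mathcal J_\phi$, let $\mathcal L(\mathcal T)$ be the set of indices outside $\mathcal T$ whose parent is in $\mathcal T$. Then
$$(2.2)\qquad \|\mathbf w-\mathbf w|_{\mathcal T}\|_{\ell_2}^2=\sum_{\lambda\in\mathcal L(\mathcal T)}\tilde w_\lambda^2 .$$

**2.2. The nonlinearities.** Given $u_1,\dots,u_n\in H$, collect their coefficients in a sequence $\mathbf u$ with entries $u_\lambda\in\mathbb R^n$. For multi-indices with $k:=\max|\alpha_i|\le t$, put
$$z:=(D^{\alpha_1}u_1,\dots,D^{\alpha_n}u_n),\qquad \mathbf w=\mathbf F(\mathbf u):=\Big(\int_\Omega\mathcal F(z)\psi_\lambda\Big)_{\lambda\in\mathcal J}.$$

For $\kappa>0$, let $l$ be the largest integer *strictly* below $\kappa$. The class $\operatorname{Lip}\kappa$ consists of the $C^l$ functions whose derivatives of order $l$ are Hölder continuous with exponent $\kappa-l$. We write $|G|_\kappa$ for their largest Hölder constant. The norm includes in addition the suprema of all derivatives of order at most $l$. We assume that, for some $0<\theta\le p$,
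$$(2.3)\qquad \|\mathcal F(R\,\cdot)\|_{\operatorname{Lip}\theta(\{|y|\le1\})}\le CR^p,\qquad R\ge1 .$$
With $\vartheta:=\min\{\theta,1\}$, this implies
$$(2.4)\qquad |\mathcal F(y)-\mathcal F(y')|\lesssim(1+|y|+|y'|)^{p-\vartheta}|y-y'|^\vartheta .$$
The growth is called *subcritical* if
$$(2.5)\qquad p\,\delta_+<\min\{d,\ t+d/2\},\qquad\text{where }\ \delta:=d/2-t+k .$$
This is condition (5.15) of [5], with one growth exponent and one order $k$ for all arguments.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^N$ which contains the semialgebraic sets, is closed under Boolean operations, products, and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. We fix such a structure. We call its members, and the functions whose graphs are members, *tame*. We require that all powers $x^a$, $x>0$, be tame, and that every tame function on a half-line grow at most polynomially at infinity. Such a structure exists, and it may be taken to contain all real analytic functions restricted to compact cubes [11]. Thus all the examples in the introduction are tame.

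**2.3. Cubes and arrays.** Cubes are closed and parallel to the axes. A cube $S$ has side $h_S$ and center $x_S$. We write
$$\|f\|_S:=\sup_S|f|,\qquad E_M(f,S):=\inf_{\deg\pi<M}\|f-\pi\|_S .$$
For $j\in\mathbb Z$, let $\mathcal D_j$ consist of the dyadic cubes of side $2^{-j}$, each dilated about its center by a fixed factor. The factor is at least $3$, and so large that every $S_\lambda$ lies in some $Q(\lambda)\in\mathcal D_{|\lambda|}$. The ancestors of $Q\in\mathcal D_j$ are denoted by $Q=Q_j\subset Q_{j-1}\subset\cdots$.

For an array $a=(a_Q)$ and $0<q<\infty$, set
$$\|a\|_{j,q}:=\Big(2^{-jd}\sum_{Q\in\mathcal D_j}|a_Q|^q\Big)^{1/q}.$$
The triangle inequality for $\|\cdot\|_{j,q}^{\min\{q,1\}}$ shows that, for $\omega\ne\xi$,
$$(2.6)\qquad \|a\|_{j,q}\lesssim2^{-\xi j}\ \ (j\ge0)\quad\Longrightarrow\quad\Big\|\sum_{i=0}^j2^{-\omega(j-i)}a_{Q_i}\Big\|_{j,q}\lesssim2^{-\min\{\xi,\omega\}j}.$$

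## 3. Sparsity of compositions.

**3.1. An averaged assumption.** A *polynomial field* is a family $(P_Q)$ of polynomial maps $\mathbb R^d\to\mathbb R^n$ of degree less than $m$, with $P_Q=0$ on negative levels. Its increments are
$$e_Q:=\|P_Q-P_{Q_{j-1}}\|_Q,\qquad Q\in\mathcal D_j .$$
The following property replaces the coefficientwise Assumption 2 of [5].

*Assumption A.* For all $0<q<\infty$, $0<\gamma<\theta+1/q$, and $p'>p$, there are an integer $M$ and a constant $C$ such that every polynomial field satisfies
$$(3.1)\qquad \|X\|_{j,q}^q\le C\sum_{i=0}^j2^{-\gamma q(j-i)}\|We^\theta\|_{i,q}^q,\qquad j\ge0,$$
where $X_Q:=E_M(\mathcal F(P_Q),Q)$ and $W_Q:=(1+\|P_Q\|_Q+e_Q)^{p'-\theta}$.

The essential feature is the term $1/q$ in the range of $\gamma$. Theorem 4.6 shows that every tame function satisfying (2.3) has this property.

**3.2. Local error indicators.** Let $\mathbf u\in\ell_2$. For $Q\in\mathcal D_j$, $j\ge0$, define
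$$\tilde u_Q:=\Big(\sum_{|\lambda|\ge j,\ S_\lambda\cap Q\ne\emptyset}|u_\lambda|^2\Big)^{1/2},\qquad c_Q:=2^{j\delta}\tilde u_Q,$$
$$\zeta_Q:=\sum_{i=0}^j2^{-(m-k)(j-i)}c_{Q_i},\qquad B_Q:=1+\sum_{i=0}^jc_{Q_i}.$$
Note that $\zeta_Q\le B_Q$. Let $z^{(i)}$ be the contribution of level $i$ to $z$, regarded as a function on $\mathbb R^d$. Let $P_Q$ be the Taylor polynomial of degree $m-k-1$ at $x_Q$ of $z^{(0)}+\dots+z^{(j)}$. Our indicator is
$$(3.2)\qquad I_Q:=2^{-j(t+d/2)}\big(E_m(\mathcal F(P_Q),Q)+B_Q^{p-\vartheta}\zeta_Q^\vartheta\big).$$

LEMMA 3.1. *Assume (2.3) and (2.5). With constants independent of $\mathbf u$, we have $e_Q\lesssim\zeta_Q$, $\|P_Q\|_Q\lesssim B_Q$, and*
$$(3.3)\qquad \tilde w_\lambda\le C_0I_{Q(\lambda)},\qquad\lambda\notin\mathcal J_\phi .$$

*Proof.* By (2.1), $\|D^\beta z^{(i)}\|_Q\lesssim2^{i|\beta|}c_{Q_i}$ for $i\le j$ and $|\beta|\le m-k$. Hence $\|\sum_{i\le j}z^{(i)}-P_Q\|_Q\lesssim\zeta_Q$. Since $\zeta_{Q_{j-1}}\lesssim\zeta_Q$ for $j\ge1$, the first two assertions follow.

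By (2.5) we can choose $b\in(1,2)$ with $p\delta_+<d/b<t+d/2$. Put $q_0:=\max\{2,pb\}$. We claim that
$$(3.4)\qquad 2^{jd/q_0}\|z-P_Q\|_{L_{q_0}(Q)}\lesssim\zeta_Q .$$
It remains to estimate the levels $i>j$, for which $\|z^{(i)}\|_{L_{q_0}(Q)}\lesssim2^{i(\delta-d/q_0)}\tilde u_Q$. These bounds decay geometrically and give (3.4), unless $q_0=2$ and $k=t$.

In that case the components of order $|\alpha|<t$ are handled as before. For $|\alpha|=t$, the functions $D^\alpha\psi_\lambda$ have mean zero on $\mathbb R^d$. By (2.1), their inner products are then $O(2^{-(1+d/2)||\lambda|-|\mu||})$, and they vanish unless the supports meet. Schur's test shows that the Gram matrix is bounded on $\ell_2$. So the tail has norm $\lesssim\tilde u_Q$ in $L_2(Q)$, which proves (3.4).

By (2.4),
$$|\mathcal F(z)-\mathcal F(P_Q)|\lesssim B_Q^{p-\vartheta}|z-P_Q|^\vartheta+|z-P_Q|^p\quad\text{on }Q.$$
Let $\pi$ be a best approximation of degree less than $m$ to $\mathcal F(P_Q)$ on $Q$, and put $g:=\mathcal F(z)-\pi$. Since $\vartheta b\le pb\le q_0$, (3.4) yields
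$$(3.5)\qquad 2^{-j(t+d/2-d/b)}\|g\|_{L_b(Q)}\lesssim I_Q .$$
Take $Q=Q(\lambda)$. For $\mu\preceq\lambda$ with $|\mu|=i$, the vanishing moments give $|w_\mu|\lesssim2^{-i(t+d/2-d/b)}\|g\|_{L_b(S_\mu)}$. On each level we bound the $\ell_2$-norm by the $\ell_b$-norm. Summing over $i\ge j$ and using (3.5) proves (3.3). □

**3.3. The main result.**

THEOREM 3.2. *Let $\mathcal F$ satisfy (2.3) and (2.5). Suppose that $\mathcal F$ is tame or, more generally, satisfies Assumption A. Let $0<s<(m-t)/d$ and $\mathbf u\in\ell^w_\tau$. Then, for every $r>0$ satisfying (1.1),*
$$(3.6)\qquad \#\{\lambda:I_{Q(\lambda)}>\eta\}\le C\eta^{-\rho},\qquad\eta>0,$$
*and $\mathbf F(\mathbf u)\in{}_t\ell^w_\rho\subset\mathcal A^r$. The bounds are uniform on bounded subsets of $\ell^w_\tau$.*

*Proof.* Put $\sigma:=sd+t-k=d/\tau-\delta$, so that $0<\sigma<m-k$. Since (1.1) admits values $r>t/d$ and the classes are nested, we may assume that $\xi:=rd-t>0$. We have $d/\rho=\xi+t+d/2$. Thus (1.1) and (2.5) give
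$$\xi\le\vartheta\sigma,\qquad \xi<\theta+1/\rho,\qquad \xi+p\delta_+<d/\rho .$$
Fix $q>\rho$ and $p'>p$ such that
$$(3.7)\qquad \xi<\theta+1/q,\qquad\xi+p'\delta_+<d/q .$$
Only the descendants of finitely many cubes in $\mathcal D_0$ are relevant, and we restrict all arrays to them. There are $O(2^{jd})$ such cubes on level $j$.

We first estimate the input. Let $N=2^{jd}$ and $0<a\le2$. Split $\mathbf u$ into its $N$ largest entries and a remainder, whose $\ell_2$-norm is $O(N^{-s})$. Each index contributes to boundedly many $\tilde u_Q$ with $Q\in\mathcal D_j$. Applying Hölder's inequality to the remainder, we find
$$\sum_{Q\in\mathcal D_j}\tilde u_Q^a\lesssim\sum_{l\le N}l^{-a/\tau}+N^{1-a/2}N^{-sa}\lesssim\sum_{l\le N}l^{-a/\tau}.$$
For $a>2$ the left side is bounded. Distinguishing the cases $a<\tau$ and $a\ge\tau$, we obtain
$$(3.8)\qquad \|c\|_{j,a}\lesssim2^{-\omega j}\qquad\text{if }\ \omega\le\sigma\ \text{ and }\ \omega<d/a-\delta .$$

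Define $\omega_0>0$, $q_1$, and $q_2$ by
$$\xi+p'(\delta_++\omega_0)=d/q,\qquad d/q_1=\delta_++\omega_0,\qquad d/q_2=\xi/\vartheta+\delta_++\omega_0 .$$
By (3.8) and (2.6), $\|B\|_{j,q_1}\lesssim1$ and $\|\zeta\|_{j,q_2}\lesssim2^{-j\xi/\vartheta}$. Since $(p'-\vartheta)/q_1+\vartheta/q_2=1/q$, Hölder's inequality gives
$$(3.9)\qquad \|\Delta\|_{j,q}\lesssim2^{-\xi j},\qquad \Delta_Q:=B_Q^{p'-\vartheta}\zeta_Q^\vartheta .$$
Lemma 3.1 shows that $W_Qe_Q^\theta\lesssim\Delta_Q$. We apply (3.1) with $\xi<\gamma<\theta+1/q$ and conclude that
$$(3.10)\qquad \|X\|_{j,q}\lesssim2^{-\xi j}.$$

Next we pass from order $M$ to order $m$. Let $\pi_Q$ be a polynomial realizing $X_Q$. On level $-1$ it is the constant $\mathcal F(0)$. By (2.4),
$$\|\pi_{Q_i}-\pi_{Q_{i-1}}\|_{Q_i}\lesssim X_{Q_i}+X_{Q_{i-1}}+\Delta_{Q_i}.$$
For a polynomial $\pi$ of degree less than $M$, Markov's inequality and Taylor's formula give $E_m(\pi,Q)\lesssim2^{-m(j-i)}\|\pi\|_{Q_i}$. Telescoping, we get
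$$E_m(\mathcal F(P_Q),Q)\lesssim\sum_{i=0}^j2^{-m(j-i)}(X_{Q_i}+\Delta_{Q_i}).$$
As $\xi<m$, it follows from (2.6), (3.9), and (3.10) that $\|I\|_{j,q}\lesssim2^{-jd/\rho}$.

Each cube equals $Q(\lambda)$ for boundedly many $\lambda$. Since $q>\rho$, Chebyshev's inequality gives
$$\#\{\lambda:I_{Q(\lambda)}>\eta\}\lesssim\sum_{j\ge0}2^{jd}\min\{1,(2^{-jd/\rho}/\eta)^q\}\lesssim\eta^{-\rho}.$$
This is (3.6). The last assertion follows from (3.3), because (3.5) on level $0$ bounds the finitely many coefficients indexed by $\mathcal J_\phi$. □

**3.4. An adaptive prediction scheme.** We combine the indicators with the threshold halving of Algorithm EV2 in [5].

ALGORITHM TREE. *Given $0<\varepsilon\le1$ and $\mathbf u$, start with $\eta=1$.*

Step 1. *Put $\mathcal T=\mathcal J_\phi$. As long as some $\lambda\in\mathcal L(\mathcal T)$ has $I_{Q(\lambda)}>\eta$, add it to $\mathcal T$.*

Step 2. *If $C_0^2\eta^2\#\mathcal L(\mathcal T)\le\varepsilon^2$, return $\mathcal T$. Otherwise halve $\eta$ and go to Step 1.*

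THEOREM 3.3. *Under the hypotheses of Theorem 3.2, the algorithm terminates with $\|\mathbf F(\mathbf u)-\mathbf F(\mathbf u)|_{\mathcal T}\|_{\ell_2}\le\varepsilon$. For every $r>0$ satisfying (1.1), both $\#\mathcal T$ and the total number of indicators examined are $O(\varepsilon^{-1/r})$.*

*Proof.* By (3.6), Step 1 ends with $\#\mathcal T+\#\mathcal L(\mathcal T)\lesssim\eta^{-\rho}$. Since $2-\rho=2r\rho$, the algorithm stops at a threshold with $\eta^{-\rho}\lesssim\varepsilon^{-1/r}$. The bounds for the earlier passes form a geometric series. The error estimate follows from (2.2) and (3.3). □

The algorithm uses neither $s$ nor $r$. If $\mathcal F$ is semialgebraic, so is $(P,Q)\mapsto E_m(\mathcal F(P),Q)$, by the Tarski–Seidenberg theorem. Comparing it with a given number then takes a bounded number of arithmetic operations. We do not address the cost of forming $P_Q$, or of computing the predicted entries; for the latter task see [1].

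**3.5. Optimality.** In this subsection $\Omega=(0,1)^d$, $n=1$, and $z=\partial_1^ku$. We use a tensor product Daubechies basis adapted to the interval [7], of order high enough for (2.1), and normalized in $H^t$. Let $\psi$ be its univariate mother wavelet.

PROPOSITION 3.4. *Let $0<\theta\le p$ and $0<s<(m-t)/d$. In each of the following cases there are an $\mathcal F$ satisfying (2.3) and a $\mathbf u\in{}_t\ell^w_\tau$ with $\mathbf F(\mathbf u)\notin\ell^w_\rho$:*

(i) $rd>t+\vartheta(sd+t-k)$;

(ii) $r(d-1)>\theta+t+1/2$;

(iii) $rd>\theta+t$.

*In cases* (i) *and* (ii)*, $\mathcal F$ can be taken tame.*

*Proof.* If $u$ is bounded and $E_m(u,S_\lambda)\lesssim2^{-(t+sd)|\lambda|}$, then $\tilde u_\lambda\lesssim2^{-d|\lambda|/\tau}$, and hence $\mathbf u\in{}_t\ell^w_\tau$. This applies to both functions $u$ below, since $t+sd<m$.

(i) Let $\mathcal F(y)=[y]_+^\theta$ if $\theta<1$, and $\mathcal F(y)=y$ otherwise. Choose disjoint cubes in $\Omega$ of sides $\sim j^{-2}$. Let $\chi_j$ be rescaled copies of one smooth cutoff, supported in these cubes and equal to $1$ on their middle halves. Put
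$$u=\sum_{j\ge1}2^{-j(t+sd)}\chi_j\sin(2\pi2^jx_1).$$
On the $j$th middle half, $\mathcal F(z)=2^{-j\vartheta\sigma}g(2^jx_1)$, where $\sigma=sd+t-k$ and $g$ is a fixed nonconstant $1$-periodic function. Some wavelet coefficient of $g$ on a nonnegative level is nonzero. Therefore, for large $j$, at least $cj^{-2d}2^{jd}$ entries of $\mathbf w$ have size $\sim2^{-j(\vartheta\sigma+t+d/2)}$. This excludes $\ell^w_\rho$.

In the remaining cases we may assume that (i) fails, which implies $\theta<m$. Let $u$ be a polynomial with $z=x_1-1/2$.

(ii) Let $\mathcal F(y)=[y]_+^\theta$. Then $\int\mathcal F(y)\psi(y-l)\,dy\ne0$ for some integer $l$. Otherwise all wavelet coefficients of $\mathcal F$ would vanish by homogeneity, and $\mathcal F$ would be a locally finite sum of $C^m$ scaling functions. Consequently, for large $j$, at least $c2^{j(d-1)}$ entries of $\mathbf w$ have size $\sim2^{-j(\theta+t+d/2)}$. This excludes $\ell^w_\rho$.

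(iii) Let $\mathcal F(y)=\sum_{j\ge1}j^{-2}2^{-j\theta}\sum_l\psi(2^jy-l)$, which belongs to $\operatorname{Lip}\theta(\mathbb R)$. By orthogonality, at least $c2^{jd}$ entries have size $\sim j^{-2}2^{-j(\theta+t+d/2)}$. This again excludes $\ell^w_\rho$. □

*Remark* 3.5. The predictors of [5] use $\mathcal F$ only through its constants, whereas (3.2) consults $\mathcal F$ itself. This cannot be avoided. Take $\theta<m$, $z=x_1-1/2$, and the family $[y-a]_+^\theta$, $|a|\le1/4$. If $c$ is small, a set of $c2^{jd}$ indices misses, for some $a\in2^{-j}\mathbb Z$, half of the entries found as in (ii). The error is then $\gtrsim2^{-j(\theta+t+1/2)}$. So index sets common to the whole family have uniform rate at most $(\theta+t+1/2)/d$.

## 4. Verification of the assumption for tame functions.

From now on $m$ is an arbitrary positive integer. A family of sets or functions, depending on finitely many real parameters, is called tame if it is tame jointly in variables and parameters. We use the following standard facts; see [8].

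(T1) Sets and functions defined from tame ones by first-order formulas are tame. This covers suprema, derivatives, distances, and the errors $E_M$.

(T2) A tame family of nonempty sets admits a tame selection.

(T3) The boundary of a tame set is nowhere dense. For each $M$, a tame function on $\mathbb R^d$ is $C^M$ outside a closed nowhere dense set.

(T4) The members of a tame family of sets have a uniformly bounded number of connected components.

All constants in this section are uniform over the family under consideration.

**4.1. Regularity away from thin sets.** We call a nonempty closed set $Z\subset\mathbb R^d$ *thin* if
$$(4.1)\qquad |\{x\in Q:\operatorname{dist}(x,Z)\le h\}|\lesssim h\,h_Q^{d-1}$$
for all cubes $Q$ and all $h>0$. The next two lemmas are known in substance (for the first, see [20]). We include proofs for completeness.

LEMMA 4.1. *The members of a tame family of nonempty closed nowhere dense sets are uniformly thin.*

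*Proof.* We may assume $h\le h_Q$. Cover $3Q$ by a grid of mesh $h$, translated so that no vertex lies in $Z$. Suppose that a cell meets $Z$, and take a face of least dimension which does so. This face has positive dimension, and its relative interior contains a whole component of the intersection of $Z$ with its affine hull. There are $O((h_Q/h)^{d-1})$ such hulls. By (T4), only $O((h_Q/h)^{d-1})$ cells meet $Z$, which gives (4.1). □

LEMMA 4.2. *Let $M\ge1$, and let $f$ belong to a tame family of functions on $\mathbb R^d$. There is a thin set $Z$ such that, on every cube $T$ with $\operatorname{dist}(T,Z)\ge h_T$,*
$$(4.2)\qquad \|D^\beta f\|_T\lesssim h_T^{-|\beta|}|f(x_T)|,\qquad|\beta|\le M,$$
$$(4.3)\qquad E_l(f,S)\lesssim(h_S/h_T)^lE_l(f,T),\qquad S\subset T,\quad1\le l\le M .$$

*Proof.* We first find a thin $Z$ outside of which
$$(4.4)\qquad |\partial_1f(x)|\lesssim|f(x)|/\operatorname{dist}(x,Z).$$
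Put $\varphi:=\partial_1f/f$. Call a point regular if near it $f$ is $C^2$ and one of the following holds:

- $f\equiv0$;
- $f\ne0$, and each of $f$, $\varphi$, $\partial_1\varphi$ has constant sign, possibly zero.

Let $Z$ consist of the origin and the nonregular points. By (T1), (T3), and Lemma 4.1, it is thin.

Let $h:=\operatorname{dist}(x,Z)>0$. By connectedness, the same alternative and the same signs hold throughout the open ball of radius $h$ about $x$. We may assume the second alternative. Then $|\varphi|$ is monotone in the first variable, so $|\varphi|\ge|\varphi(x)|$ on one side of $x$. Put $U:=h|\varphi(x)|$. Let $V$ be the largest of the ratios $f(x\pm(h/2,0,\dots,0))/f(x)$ and their reciprocals. Integrating $\varphi$ gives $V\ge e^{U/2}$.

Both $U$ and $V$ are tame functions of $x$ and the parameters. If $U$ were unbounded, its range would contain a half-line. On that half-line $a\mapsto\inf\{V:U=a\}$ would be a tame function of at least exponential growth, which is excluded. This proves (4.4).

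Apply (4.4) in every coordinate direction to every $D^\beta f$, $|\beta|\le M$, extended by zero to the points near which $f$ is not $C^{M+1}$. Let $Z$ be the union of these points and all the resulting thin sets. On $T$ we have $|\nabla D^\beta f|\lesssim|D^\beta f|/h_T$. By Gronwall's inequality, each $D^\beta f$ has constant sign on $T$, and its modulus varies by a bounded factor. Induction on $|\beta|$ gives (4.2).

For $|\beta|=l$, take a mixed difference of $f$ of multi-order $\beta$ and step $h_T/l$ inside $T$. It equals $(h_T/l)^l$ times an average of $D^\beta f$, and it is bounded by $2^lE_l(f,T)$. Hence $h_T^l\|D^\beta f\|_T\lesssim E_l(f,T)$. Taylor's formula on $S$ yields (4.3). □

**4.2. One thin set for all shifts.** The singular set of $\mathcal F(P+v)$ moves with $v$ and may sweep out the whole space. The next lemma nevertheless controls all $v$ by a single thin set. For $\kappa=1$ it is akin to Verdier's condition [19]. The device of following a tame selection of near maximizers is borrowed from proofs of the Yomdin–Gromov parametrization theorem; see [14].

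LEMMA 4.3. *Let $0<\kappa\le M$. Let $\Phi(x,v)$ belong to a tame family of functions on $\mathbb R^d\times\mathbb R^n$ with $|\Phi(x,\cdot)|_\kappa\lesssim1$ and $D_v^\nu\Phi(x,0)=0$ for $|\nu|<\kappa$. For every $h_0>0$ there is a thin set $Z$ such that*
$$(4.5)\qquad E_M(\Phi(\cdot,v),S)\lesssim\Big(\frac{|v|\,h_S}{\operatorname{dist}(x_S,Z)}\Big)^\kappa$$
*for all $v$ and all cubes $S$ with $h_S\ge h_0$ and $x_S\notin Z$. The constants in (4.1) and (4.5) do not depend on $h_0$.*

*Proof.* The hypotheses give $|D_v^\nu\Phi(x,v)|\lesssim|v|^{\kappa-|\nu|}$ for $|\nu|<\kappa$. In particular,
$$\Lambda(x):=\sup\big\{(|v|h_S)^{-\kappa}E_M(\Phi(\cdot,v),S):\ v\ne0,\ x_S=x,\ h_S\ge h_0\big\}$$
is finite. We regard $h_0$ as an additional parameter. By (T1) and (T2), there is a tame choice of $v(x)\ne0$ for which some such $S$ makes the quotient at least $\Lambda(x)/2$. Put $f_\nu(x):=D_v^\nu\Phi(x,v(x))/\nu!$. Let $Z$ be the union of the sets which Lemma 4.2 provides for the $f_\nu$ and for the components of $v(\cdot)$.

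Fix $x\notin Z$ and put $v_0:=v(x)$. Let $T$ be the cube with center $x$ and side $\operatorname{dist}(x,Z)/(1+\sqrt d)$. By (4.2),
$$\|D^\beta v\|_T\lesssim h_T^{-|\beta|}|v_0|,\qquad\|D^\beta f_\nu\|_T\lesssim h_T^{-|\beta|}|v_0|^{\kappa-|\nu|},\qquad|\beta|\le M .$$
For $y\in T$, expand $\Phi(y,\cdot)$ about $v(y)$:
$$\Phi(y,v_0)=\sum_{|\nu|<\kappa}f_\nu(y)(v_0-v(y))^\nu+O(|v_0-v(y)|^\kappa).$$
By Leibniz' rule, the derivatives of order $M$ of the sum are $O(h_T^{-M}|v_0|^\kappa)$. The remainder is $O((|v_0||y-x|/h_T)^\kappa)$. Since $M\ge\kappa$, every cube $S\subset T$ centered at $x$ satisfies
$$E_M(\Phi(\cdot,v_0),S)\lesssim(|v_0|h_S/h_T)^\kappa .$$
For larger $S$ this follows from $|\Phi(\cdot,v_0)|\lesssim|v_0|^\kappa$. By the choice of $v_0$, we conclude that $\Lambda(x)\lesssim h_T^{-\kappa}$, which is (4.5). □

**4.3. Amplitudes.** Fix $0<q<\infty$ and an integer $M\ge(m+1)\theta+2/q$. Let $G$ belong to a tame family of functions on $\mathbb R^n$ with $|G|_\theta\lesssim1$. Polynomial maps $P$ and $\tilde P$ have degree less than $m$.

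Call a pair $(A,c)$ of nonnegative numbers *admissible* for $(P,Q)$ if
$$(4.6)\qquad E_{M-m|\nu|}\big((D^\nu G)(P+v),S\big)\le\Big(\frac{h_S}{h_Q}\,(A+c|v|)\Big)^{\theta-|\nu|}$$
for all $v\in\mathbb R^n$, all cubes $S\subset Q$, and all $|\nu|<\theta$. The *amplitude* $A_G(P,Q)$ is the least $A$ for which $(A,1)$ is admissible. Taking $v=0$ and $S=Q$ gives
$$(4.7)\qquad E_M(G(P),Q)\le A_G(P,Q)^\theta .$$

LEMMA 4.4. *There is a constant $C_1\ge1$ with the following properties.*

(i) *If $(A,c)$ with $c\le1$ is admissible for $(P,Q)$, then $\big(C_1(A+\|\tilde P-P\|_Q),\,C_1c\big)$ is admissible for $(\tilde P,Q)$.*

(ii) *The amplitude is finite. If $G$ vanishes on $\{|y|\le R\}$ and $2C_1\|P\|_Q\le R$, then $A_G(P,Q)=0$.*

*Proof.* Put $V:=\tilde P-P$, $e:=\|V\|_Q$, $\omega:=h_S/h_Q$, $\kappa:=\theta-|\nu|$, and $v_0:=v+V(x_S)$. By Markov's inequality, $\|V-V(x_S)\|_S\lesssim\omega e$. Taylor's formula gives, on $S$,
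$$(D^\nu G)(\tilde P+v)=\sum_{|\iota|<\kappa}(D^{\nu+\iota}G)(P+v_0)\frac{(V-V(x_S))^\iota}{\iota!}+O((\omega e)^\kappa).$$
Replace each $(D^{\nu+\iota}G)(P+v_0)$ by a best approximation on $S$ of degree less than $M-m|\nu|-m|\iota|$. The sum becomes a polynomial of degree less than $M-m|\nu|$. By (4.6) and $|v_0|\le|v|+e$, the total error is $O(\omega^\kappa(A+e+c|v|)^\kappa)$. This proves (i).

The pair $(0,0)$ is admissible for the zero polynomial. By (i), $(C_1\|P\|_Q,0)$ is therefore admissible for $(P,Q)$, and the amplitude is finite. Under the additional hypotheses of (ii), this gives (4.6) with $(A,c)=(0,1)$ whenever $|v|\ge R/2$. For $|v|<R/2$, the left side of (4.6) vanishes. □

LEMMA 4.5. *Let $Q\in\mathcal D_j$ and $2^L\ge C_1$. To each descendant $Q'\in\mathcal D_{j+L}$ of $Q$ one can assign a number $A(Q')$ such that $(A(Q'),1/C_1)$ is admissible for $(P,Q')$ and*
$$(4.8)\qquad \sum_{Q'}A(Q')^{\theta q}\lesssim2^{L(d-1-\theta q)}A_G(P,Q)^{\theta q}.$$
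*The constant does not depend on $L$.*

*Proof.* Write $A:=A_G(P,Q)$ and $h:=2^{-L}h_Q$. Directly from (4.6), the pair $(2^{-L}A,2^{-L})$ is admissible for $(P,Q')$.

For $h_0>0$, let $A_{h_0}(Q')$ be the least nonnegative number for which (4.6) holds on $Q'$, with $c=1/C_1$, for all cubes of side at least $h_0$. Then $A_{h_0}(Q')\le2^{-L}A$. As $h_0\downarrow0$, these numbers increase to a limit $A(Q')$ which gives an admissible pair. It therefore suffices to prove (4.8) for $A_{h_0}$, uniformly in $h_0$.

For $|\nu|<\theta$, put $g_\nu:=(D^\nu G)(P)$ and $\kappa:=\theta-|\nu|$, and write
$$(4.9)\qquad (D^\nu G)(P(x)+v)=\sum_{|\iota|<\kappa}g_{\nu+\iota}(x)\frac{v^\iota}{\iota!}+\Phi_\nu(x,v).$$
The $g_\nu$ and $\Phi_\nu$ belong to tame families whose parameters include the coefficients of $P$. Apply Lemma 4.2 to each $g_\nu$. Apply Lemma 4.3, with order $M-m|\nu|$, to each $\Phi_\nu$. Let $Z$ be the union of the resulting sets and $\partial Q$, and put
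$$\ell=\ell(Q'):=1+\operatorname{dist}(Q',Z)/h .$$
By (4.1), for $a\ge1$ at most $Ca2^{L(d-1)}$ descendants have $\ell\le a$. Hence
$$(4.10)\qquad \sum_{Q'}\ell(Q')^{-2}\lesssim2^{L(d-1)}.$$

Suppose that $\ell$ exceeds a sufficiently large constant $\ell_0$. Let $T$ be concentric with $Q'$ and of side $\operatorname{dist}(x_{Q'},Z)/(1+\sqrt d)\sim\ell h$. Then $Q'\subset T\subset Q$ and $\operatorname{dist}(T,Z)\ge h_T$.

Let $S\subset Q'$ with $h_S\ge h_0$, and put $\omega:=h_S/h$. All orders occurring in (4.6) are at least $\theta+2/q$. We use (4.3) with $l=M-m|\nu+\iota|$, followed by (4.6) for the subcube $T$ of $Q$ and $v=0$. This gives
$$E_{M-m|\nu|}(g_{\nu+\iota},S)\lesssim(\omega/\ell)^{\theta+2/q}\,(\ell2^{-L}A)^{\kappa-|\iota|}.$$
By (4.5), the corresponding error for $\Phi_\nu(\cdot,v)$ is $O((\omega|v|/\ell)^\kappa)$. Inserting both bounds in (4.9) and using $\kappa\le\theta$, we obtain
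$$E_{M-m|\nu|}\big((D^\nu G)(P+v),S\big)\le\Big(C\omega\big(\ell^{-2/(\theta q)}2^{-L}A+|v|/\ell\big)\Big)^\kappa .$$
If $\ell_0\ge CC_1$, it follows that
$$A_{h_0}(Q')\lesssim\ell^{-2/(\theta q)}2^{-L}A .$$
For $\ell\le\ell_0$ this bound follows from $A_{h_0}(Q')\le2^{-L}A$. Raising it to the power $\theta q$ and using (4.10) completes the proof. □

**4.4. Summation over the scales.**

THEOREM 4.6. *Every tame $\mathcal F$ satisfying (2.3) satisfies Assumption A. If $\mathcal F$ is tame and $|\mathcal F|_\theta<\infty$ on $\mathbb R^n$, then (3.1) holds with $W_Q=1$.*

*Proof.* Choose a semialgebraic $C^{\lceil\theta\rceil}$ function $\chi$, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. Put $G_1:=\chi\mathcal F$ and
$$G_R(y):=R^{\theta-p}\big(\chi(y/R)-\chi(2y/R)\big)\mathcal F(y),\qquad R\ge2 .$$
This is a tame family, and $|G_R|_\theta\lesssim1$ by (2.3). From now on $R$ runs through $1,2,4,\dots$, so that $\mathcal F=\sum_RR^{p-\theta}G_R$. Define
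$$a_Q:=\sum_RR^{(p'-\theta)q}A_{G_R}(P_Q,Q)^{\theta q}.$$
By Lemma 4.4(ii), only the terms with $R\lesssim1+\|P_Q\|_Q$ can be nonzero. Also $a_Q=0$ on negative levels. By (4.7),
$$(4.11)\qquad X_Q\le a_Q^{1/q}\sum_RR^{p-p'}\lesssim a_Q^{1/q}.$$

Let $Q\in\mathcal D_{j-L}$, and let $Q'$ run through its descendants in $\mathcal D_j$. Apply Lemma 4.5 to $G_R$ and $P_Q$, and denote the resulting numbers by $A_R(Q')$. Lemma 4.4(i) gives
$$A_{G_R}(P_{Q'},Q')\le C_1\big(A_R(Q')+\|P_{Q'}-P_Q\|_{Q'}\big).$$
We use this only for $R\lesssim1+\|P_{Q'}\|_{Q'}$. Summing over $R$ and $Q'$, and recalling that $p'>\theta$, we get
$$(4.12)\qquad \sum_{Q'}a_{Q'}\le C_22^{L(d-1-\theta q)}a_Q+C_2\sum_{Q'}\Big((1+\|P_{Q'}\|_{Q'})^{p'-\theta}\|P_{Q'}-P_Q\|_{Q'}^\theta\Big)^q,$$
where $C_2$ is independent of $L$. Since $\gamma<\theta+1/q$, we can fix $L$ so large that $C_22^{-L(1+\theta q)}\le2^{-L\gamma q}$.

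Given $Q'$, let $S$ be the cube with the largest increment among the $Q'_i$, $j-L<i\le j$. Then
$$\|P_{Q'}-P_Q\|_{Q'}\le Le_S,\qquad \|P_{Q'}\|_{Q'}\le\|P_S\|_S+Le_S .$$
So the term belonging to $Q'$ in the last sum of (4.12) is $\lesssim(W_Se_S^\theta)^q$. With $Y_j:=2^{-jd}\sum_{Q\in\mathcal D_j}a_Q$, we arrive at
$$Y_j\le2^{-L\gamma q}\,Y_{j-L}+C\sum_{j-L<i\le j}\|We^\theta\|_{i,q}^q .$$
Iterating down to a negative level and using (4.11) proves (3.1).

If $|\mathcal F|_\theta<\infty$, no decomposition is needed. The same argument with $a_Q:=A_{\mathcal F}(P_Q,Q)^{\theta q}$ gives (3.1) without weights. □

## 5. Besov and Triebel–Lizorkin spaces.

Theorem 4.6 makes no reference to wavelets, and it also applies to the Besov spaces $B^\sigma_b(L_q)$ and the Triebel–Lizorkin spaces $F^\sigma_b(L_q)$ on $\mathbb R^d$.

THEOREM 5.1. *Let $\mathcal F:\mathbb R^n\to\mathbb R$ be tame and locally in $\operatorname{Lip}\theta$, with $\theta\ge1$ and $\mathcal F(0)=0$. Let $0<q<\infty$, $0<b\le\infty$, and*
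$$d[1/q-1]_+<\sigma<\theta+1/q .$$
*Let $\mathcal X=B^\sigma_b(L_q)$. If $\theta>1$ and $\sigma>d(1/b-1)$, we also allow $\mathcal X=F^\sigma_b(L_q)$. Then*
$$(5.1)\qquad \|\mathcal F(z)\|_{\mathcal X}\le C(\|z\|_{L_\infty})\,\|z\|_{\mathcal X},\qquad z\in(\mathcal X\cap L_\infty)^n .$$
*If $\theta=1$ and $\mathcal F$ is globally Lipschitz, the Besov estimate holds for all $z\in\mathcal X^n$ with a fixed constant.*

*Proof.* For an array $a$, let $a_j$ be the step function which equals $a_Q$ on the undilated cube belonging to $Q\in\mathcal D_j$. Let $|a|_{\mathcal X}$ be the quasi-norm of $(2^{j\sigma}a_j)_{j\ge0}$, taken in $\ell_b(L_q)$ in the Besov case and in $L_q(\ell_b)$ in the other case. Put
$$o^M_Q(f):=\inf_{\deg\pi<M}|Q|^{-1}\int_Q|f-\pi| .$$
We use the characterization by local oscillations [17, Theorem 3.5.1], in dyadic form. For our parameters and any integer $M>\sigma$, it states that $\mathcal X$ consists of the $f\in L_{\max\{q,1\}}$ for which
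$$(5.2)\qquad \|f\|_{L_q}+|o^M(f)|_{\mathcal X}$$
is finite, and that (5.2) is an equivalent quasi-norm.

If $z$ is bounded, multiply $\mathcal F$ by a semialgebraic cutoff equal to $1$ on $\{|y|\le\|z\|_{L_\infty}\}$. In all cases we may thus assume that $\mathcal F$ is Lipschitz and $|\mathcal F|_\theta<\infty$.

Fix $m>\sigma$. On levels $j\ge0$, let $P_Q$ be a best $L_1(Q)$ approximation to $z$ of degree less than $m$. Equivalence of quasi-norms on polynomials gives $e_Q\lesssim o^m_{Q_{j-1}}(z)$ for $j\ge1$, and $e_Q\lesssim\|z\|_{L_q(Q)}+o^m_Q(z)$ for $j=0$. Hence $|e|_{\mathcal X}\lesssim\|z\|_{\mathcal X}$. We also have $e_Q\lesssim\|z\|_{L_\infty}$.

Increasing $M$ preserves (3.1), so we may take $M\ge m$. Then
$$|\mathcal F(z)|\lesssim|z|,\qquad o^M_Q(\mathcal F(z))\lesssim X_Q+o^m_Q(z).$$
It remains to prove $|X|_{\mathcal X}\lesssim|e|_{\mathcal X}$.

In the Besov case we have $e^\theta\lesssim e$. The estimate follows from (3.1), with $W=1$ and $\gamma>\sigma$, by the discrete Hardy inequality.

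In the Triebel–Lizorkin case we use an elementary inequality of Oru; see [4]. If $0\le a_j\lesssim1$, $\mu>1$, and $0<b'\le\infty$, then
$$(5.3)\qquad \|(2^{j\sigma}a_j^\mu)_j\|_{\ell_{b'}}\lesssim g:=\sup_j2^{j\sigma}a_j .$$
Indeed, the terms are $\lesssim\min\{2^{j\sigma},g^\mu2^{-j\sigma(\mu-1)}\}$, and these two geometric sequences cross at height $g$.

Choose $1<\mu<\theta$ with $\mu\sigma<\theta+\mu/q$. Both $X$ and $e$ are bounded. We apply (5.3) to $X^{1/\mu}$. Next we use (3.1), with exponent $q/\mu$ and $\gamma>\mu\sigma$. Finally we apply (5.3) to $e$, with the power $\theta/\mu$. This gives
$$|X|_{\mathcal X}^q\lesssim\int\sum_j2^{j\sigma q}X_j^{q/\mu}\lesssim\int\sum_j2^{j\sigma q}e_j^{\theta q/\mu}\lesssim\int\sup_j\,(2^{j\sigma}e_j)^q\le|e|_{\mathcal X}^q ,$$
as required. □

The components of $y\mapsto|y|^{\theta-1}y$ on $\mathbb R^2$ are tame, locally in $\operatorname{Lip}\theta$, and homogeneous. Applying Theorem 5.1 to $u/\|u\|_{L_\infty}$, we obtain the inequality conjectured in [15, (1.4)].

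COROLLARY 5.2. *Let $\theta>1$, $1<q<\infty$, and $0<\sigma<\theta+1/q$. Every bounded complex-valued $u\in W^{\sigma,q}(\mathbb R^d)$ satisfies*
$$(5.4)\qquad \big\||u|^{\theta-1}u\big\|_{W^{\sigma,q}}\lesssim\|u\|_{L_\infty}^{\theta-1}\|u\|_{W^{\sigma,q}}.$$
*Here $W^{\sigma,q}$ may be read either as the Bessel potential space $F^\sigma_2(L_q)$ or as $B^\sigma_q(L_q)$.*
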